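\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\DeclareMathOperator{\I}{I}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\DD}{D}
\newcommand{\hI}{\hat{\mathrm I}}
\newcommand{\hH}{\hat{\mathrm H}}
\newcommand{\iX}{\mathcal X}
\newcommand{\iZ}{\mathcal Z}
\newcommand{\iT}{\mathcal T}
\newcommand{\vc}{\mathbf c}
\newcommand{\vm}{\mathbf m}
\newcommand{\hm}{\hat{\mathbf m}}
\newcommand{\vx}{\mathbf x}
\newcommand{\vz}{\mathbf z}
\theoremstyle{plain}
\newtheorem{Lem}{Lemma}
\newtheorem{Thm}{Theorem}
\theoremstyle{definition}
\newtheorem{Def}{Definition}
\theoremstyle{remark}
\newtheorem{Rem}{Remark}

\begin{document}

\title{Packing Lemma for Time-Invariant Trellis Codes From Shearer's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Farkas's packing lemma, for one codebook used twice with a half-block shift, is deduced without induction from a first moment bound and Shearer's entropy inequality. His error exponent for time-invariant trellis codes of memory 1 follows, and the method also gives Forney's exponent for time-invariant trellis codes of any fixed memory. The alphabets and the frame length are fixed, and the bounds hold up to factors polynomial in the blocklength.
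\end{abstract}

\section{Introduction}

The random coding bounds of Forney \cite{Forney} for trellis codes over a discrete memoryless channel (DMC) use fresh codewords at every time instant. So does Merhav's analysis of typical random trellis codes \cite{Merhav}. For time-invariant convolutional codes, see Shulman and Feder \cite{SF}. The obstacle in the time-invariant case is recurrence: a message sequence may call for the same codeword several times, and these occurrences are not independent.

Csisz\'ar, Farkas and K\'oi \cite{CFK} overcame this obstacle for asynchronous multiple access channels (MACs). Their packing lemma is proved by adding auxiliary packing inequalities for partially erased message sequences, and establishing the enlarged family by induction. Farkas \cite{Farkas} showed that, with a shift of half a block, the two senders may share one codebook. This gives a time-invariant trellis code of memory 1. His proof is a sketch of how to adapt the argument of \cite{CFK}, whose length he puts at about six pages. We know of no other proof.

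Here a complete and short proof of Farkas's lemma is given. The idea is as follows. Take a sent and a decoded message sequence, and let $U_r$ be the set of messages that occur in them at least $r$ times. A message that occurs three times is thus placed in $U_1$, $U_2$ and $U_3$. Shearer's inequality bounds the empirical dependence along the two sequences by the sum of the dependences within the sets $U_r$. A set has no recurring elements, so the ordinary first moment bound applies to it. Recurrence never enters the probability calculation, and no auxiliary patterns or induction are needed. The price is a polynomial factor whose degree is exponential in the frame length; the lemma of \cite{Farkas} leaves this degree unspecified.

The model and the random ensemble are those of \cite{Farkas}. The decoder and the reduction to a single run of errors come from \cite{CFK}, and the entropy inequality is classical. What is new, as far as we know, is its use to remove recurrences.

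Section \ref{SecKnown} recalls the model and the statements of \cite{Farkas}. Section \ref{SecProof} proves the packing lemma. Section \ref{SecGen} derives the error exponent of memory 1 for an arbitrary DMC. It then shows that time-invariant trellis codes attain Forney's exponent when memory and frame length are fixed and the blocklength grows.

\section{Recalling Known Results}\label{SecKnown}

\subsection{Notations, Definitions}

We write $[N]=\{1,\dots,N\}$ and $|t|^+=\max(t,0)$, and both $\log$ and $\exp$ have base 2. All alphabets are finite. The multi-information of random variables $X_1,\dots,X_q$ is
\[
\I(X_1\wedge\dots\wedge X_q)=\sum_{i=1}^q\HH(X_i)-\HH(X_1,\dots,X_q).
\]
A subscript $V$ indicates their joint distribution. For words of length $k$, $\hH$ and $\hI$ denote the entropy and multi-information of the joint type, that is, of the letters found at one uniformly chosen coordinate.

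Only the basic facts about types are quoted \cite[Ch.~2]{CK}. Words of length $k$ over $\iX$ have at most $(k+1)^{|\iX|}$ types. The class $\iT_V$ of words of type $V$ satisfies
\begin{equation}\label{EqTypes}
(k+1)^{-|\iX|}\,2^{k\HH(V)}\le|\iT_V|\le2^{k\HH(V)}.
\end{equation}
For a fixed $\vx$, at most $2^{k\HH_V(Z|X)}$ words $\vz$ have joint type $V$ with $\vx$.

\begin{Def}\label{DefTrellis}
A time-invariant trellis code with memory $a$, blocklength $k$ and frame length $K>a$ assigns a word of length $k$ to each element of $(\{0\}\cup[N])^{a+1}$. At time $s\in[K]$ the word of $(m_{s-a},\dots,m_s)$ is sent. The messages $m_1,\dots,m_{K-a}$ lie in $[N]$, and all other $m_t$ are 0.
\end{Def}

The error probability $P_e$ is the probability that some message is decoded wrongly, when the messages are independent and uniform.

\subsection{Model, known bounds}

Fix $K\ge2$, $n=2k$, a type $P$ of words in $\iX^k$, and $N=2^{nR}$. A \emph{codebook} assigns to each $u\in\{0\}\cup[N]$ a codeword with two halves $\vc(u,1),\vc(u,2)\in\iT_P$. The codeword of $0$ is the synch sequence. The pairs $(u,1)$ and $(u,2)$ are called the \emph{names} of the halves. For a set $A$ of names, $\vc_A$ is the family of words with these names, and
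\[
\hI(A)=|A|\HH(P)-\hH(\vc_A)
\]
is their multi-information. Different names count separately even if their words happen to be equal.

Two senders use this codebook with a shift of $k$ symbols. Their messages are interleaved into one sequence $\vm=(m_1,\dots,m_{2K})$, with sender 1 at the odd places. Two fixed places $t_0<2K$ and $2K$ hold 0, and the other $2K-2$ places hold elements of $[N]$. We put $m_0=m_{2K}=0$. The delay $ln+n/2$ of \cite{Farkas} corresponds to $t_0=2l+1$. The decoding window has $2K$ subblocks of length $k$, and subblock $s$ carries the two halves named by
\[
A_s(\vm)=\{(m_{s-1},2),\,(m_s,1)\}.
\]

For a sent sequence $\vm$ and a decoded sequence $\hm$, let $d(\vm,\hm)$ be the number of places where they differ, and put
\[
A_s=A_s(\vm)\cup A_s(\hm),\qquad J(\vm,\hm)=\sum_s\hI(A_s).
\]
The \emph{error pattern} of the pair consists of the sets $S_1$, $S_2$, $S_{12}$ of subblocks in which only sender 1, only sender 2, or both senders have a wrong message. Their union is $S$. The $s$-th \emph{subtype} $V_s$ is the joint type in subblock $s$ of the sent and decoded halves $X,\hat X$ of sender 1 and $Y,\hat Y$ of sender 2.

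The packing lemma \cite[Lemma 1]{Farkas} concerns rates $R<\HH(P)-3|\iX|(\log n)/n$. It asserts that, for a suitable codebook, the number of pairs $(\vm,\hm)$ with any given error pattern and subtypes is at most
\begin{align}
p_n\exp\Big\{&2n(K-1)R-k\sum_{s\notin S}\I_{V_s}(X\wedge Y)\notag\\
&-k\sum_{s\in S_1}\big[\I_{V_s}(\hat X\wedge X\wedge Y)-R\big]\notag\\
&-k\sum_{s\in S_2}\big[\I_{V_s}(\hat Y\wedge X\wedge Y)-R\big]\notag\\
&-k\sum_{s\in S_{12}}\big[\I_{V_s}(\hat X\wedge\hat Y\wedge X\wedge Y)-2R\big]\Big\},\label{EqFarkas}
\end{align}
where $p_n$ is a polynomial in $n$ depending only on $|\iX|$ and $K$.

Now let $W$ be a DMC with output alphabet $\iZ$, and let $\oplus$ map $\iX\times\iX$ to its input alphabet. Take $t_0=K$, and in subblock $s$ send the letterwise combination
\begin{equation}\label{EqEncoder}
\vc(m_{s-1},2)\oplus\vc(m_s,1).
\end{equation}
The window then consists of two frames of a time-invariant trellis code with memory 1 and blocklength $k$. Put
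\[
Q(x,y,z)=P(x)P(y)W(z|x\oplus y).
\]
The exponent displayed in \cite{Farkas}, for XOR followed by a Z-channel, is
\begin{align}
E_r={}&\min_{L\in[K]}\ \min_{V_1,V_{12}}\Big[\DD(V_1\|Q)+\tfrac{L-1}2\DD(V_{12}\|Q)\notag\\
&+\big|\I_{V_1}(X\wedge Z|Y)\notag\\
&\qquad+\tfrac{L-1}2\I_{V_{12}}(X\wedge Y\wedge Z)-LR\big|^+\Big].\label{EqEr}
\end{align}
Here and in \eqref{EqE} below, the distributions are on $\iX\times\iX\times\iZ$ and have both input marginals equal to $P$. The terms with $V_{12}$ are omitted when $L=1$.

\section{Simplifying the Proof}\label{SecProof}

All the inequalities \eqref{EqFarkas} are contained in one weighted sum, which can be bounded with no restriction on the rate.

\begin{Lem}\label{LemPacking}
For every $K\ge2$, $k$, $N$ and type $P$ there is a codebook such that, for every $t_0$,
\begin{equation}\label{EqPacking}
\sum_{\vm,\hm}N^{-d(\vm,\hm)}\,2^{kJ(\vm,\hm)}\le p_nN^{2K-2},
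\end{equation}
where the polynomial $p_n$ depends only on $|\iX|$ and $K$. In particular, \eqref{EqFarkas} holds for all error patterns and subtypes.
\end{Lem}

The tool is a form of Shearer's inequality \cite{CGFS}. Its chain rule proof is due to Llewellyn and Radhakrishnan, see \cite{MT}. It is also an instance of Edmonds' greedy bound for submodular functions \cite{Edmonds}.

\begin{Lem}\label{LemShearer}
Let $(X_v)$ be a finite family of random variables, and let $\I(A)$ be the multi-information of $(X_v)_{v\in A}$. Let $A_1,\dots,A_T$ and $B_1\supseteq\dots\supseteq B_T$ be sets of indices. If each index lies in at least as many sets $B_r$ as sets $A_s$, then
\[
\sum_s\I(A_s)\le\sum_r\I(B_r).
\]
\end{Lem}

\begin{IEEEproof}
Order the indices so that every $B_r$ is an initial segment, and put $g_v=\I\big(X_v\wedge(X_w)_{w<v}\big)\ge0$. By the chain rule,
\[
\I(A)=\sum_{v\in A}\I\big(X_v\wedge(X_w)_{w\in A,\,w<v}\big)\le\sum_{v\in A}g_v,
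\]
with equality if $A$ is an initial segment. Hence
\[
\sum_s\I(A_s)\le\sum_s\sum_{v\in A_s}g_v\le\sum_r\sum_{v\in B_r}g_v=\sum_r\I(B_r).
\]
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma \ref{LemPacking}]
\emph{Choosing the codebook.} For $U\subseteq[N]$ put $B(U)=(U\cup\{0\})\times\{1,2\}$, and let
\[
f(U)=N^{-|U|}\,2^{k\hI(B(U))},\qquad\Phi=\sum_{|U|\le4K}f(U).
\]
Draw all halves independently and uniformly from $\iT_P$. For a set $B$ of $q$ names, summing over the joint types $V$ of $\vc_B$ and using \eqref{EqTypes} gives
\[
\mathbb E\,2^{k\hI(B)}=\sum_V\frac{|\iT_V|}{2^{k\HH(V)}}\bigg(\frac{2^{k\HH(P)}}{|\iT_P|}\bigg)^{q}\le(k+1)^{|\iX|^q+q|\iX|}.
\]
Also $\sum_UN^{-|U|}=(1+1/N)^N<3$. So we can fix a codebook with
\begin{equation}\label{EqPhi}
\Phi\le3(k+1)^{|\iX|^q+q|\iX|},\qquad q=8K+2.
\end{equation}
The rest of the proof is deterministic.

\emph{Bounding one term.} Fix $\vm,\hm$. Let $\mu(u)$ be the number of places $t\in[2K]$ with $u\in\{m_t,\hat m_t\}$, and put
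\[
U_r=\{u\in[N]:\mu(u)\ge r\},\qquad r\in[2K].
\]
Each of the $2K-2$ message places holds one message, or two if $\vm$ and $\hm$ differ there. Thus $|U_1|\le4K$ and
\begin{equation}\label{EqCount}
\sum_r|U_r|=\sum_{u\in[N]}\mu(u)=2K-2+d(\vm,\hm).
\end{equation}
Each of the names $(u,1)$, $(u,2)$ lies in exactly $\mu(u)$ of the sets $A_s$. It lies in $\mu(u)$ of the nested sets $B(U_r)$ if $u\ne0$, and in all $2K$ of them if $u=0$. Lemma \ref{LemShearer} therefore gives $J(\vm,\hm)\le\sum_r\hI(B(U_r))$. Together with \eqref{EqCount}, this says
\begin{equation}\label{EqProduct}
N^{-d(\vm,\hm)}\,2^{kJ(\vm,\hm)}\le N^{2K-2}\prod_{r=1}^{2K}f(U_r).
\end{equation}

\emph{Summing.} All messages of $\vm$ and $\hm$ lie in $U_1$, so at most $(4K)^{4K}$ pairs give the same sequence $(U_1,\dots,U_{2K})$. The sum of \eqref{EqProduct} over all pairs is therefore at most
\[
N^{2K-2}\,(4K)^{4K}\,\Phi^{2K},
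\]
and \eqref{EqPacking} follows from \eqref{EqPhi}.

Finally, consider the pairs with a given error pattern and given subtypes. For each of them, $J$ is the sum of the multi-informations in \eqref{EqFarkas}. A wrong message occupies two subblocks, so $d\log N=kR\,(|S_1|+|S_2|+2|S_{12}|)$. These pairs thus contribute equal terms to \eqref{EqPacking}, and dividing by their common value gives \eqref{EqFarkas}.
\end{IEEEproof}

\begin{Rem}
Under the rate condition of \cite{Farkas}, the $N+1$ codewords can also be made distinct. That condition and \eqref{EqTypes} give $N<|\iT_P|^2$, so they can be drawn from $\iT_P\times\iT_P$ without replacement. This multiplies the probability of any given values of $j$ codewords by at most $j^j$. Only $j\le4K+1$ occurs in $\Phi$, so \eqref{EqPhi} changes by a constant factor.
\end{Rem}

\section{Applications and Generalizations}\label{SecGen}

From now on, $p_n$ and $p_k$ denote polynomials that may change from line to line. They depend only on $|\iX|$, $|\iZ|$, the frame length and the memory.

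\subsection{Deriving the exponent for an arbitrary DMC}

In this subsection $X$ and $Y$ stand for the first and second argument in \eqref{EqEncoder}. Define
\begin{align}
E={}&\min_{L\in[K-1]}\ \min_{V_1,V_2,V_{12}}\Big[\tfrac12\DD(V_1\|Q)+\tfrac12\DD(V_2\|Q)\notag\\
&+\tfrac{L-1}2\DD(V_{12}\|Q)\notag\\
&+\big|\tfrac12\I_{V_1}(X\wedge YZ)+\tfrac12\I_{V_2}(Y\wedge XZ)\notag\\
&\qquad+\tfrac{L-1}2\I_{V_{12}}(X\wedge Y\wedge Z)-LR\big|^+\Big].\label{EqE}
\end{align}

\begin{Thm}\label{ThmOne}
For the codebook of Lemma \ref{LemPacking} there is a decoder, not depending on the channel, such that for every operation $\oplus$ and every DMC $W$ the time-invariant trellis code \eqref{EqEncoder} satisfies
\[
P_e\le p_n2^{-nE}.
\]
If $\oplus$ is commutative, then $E\ge E_r$.
\end{Thm}

\begin{IEEEproof}
Given the output $\vz=(\vz_1,\dots,\vz_{2K})$, write $h_s(A)=\hH(\vc_A,\vz_s)$. The decoder outputs a sequence minimizing
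\[
h(\vm)=\sum_sh_s(A_s(\vm)).
\]
This is the maximal multi-information decoder of \cite{CFK}. Put
\begin{align*}
G(\vm,\hm,\vz)&=\exp\Big\{k\sum_s\big[|A_s|\HH(P)-h_s(A_s)\big]\Big\},\\
F(\vm,\vz)&=\sum_{\hm}N^{-d(\vm,\hm)}G(\vm,\hm,\vz).
\end{align*}
We have $G=2^{kJ}\prod_s2^{-k\hH(\vz_s|\vc_{A_s})}$. The sum of the $s$-th factor over $\vz_s$ is at most the number of joint types of $(\vc_{A_s},\vz_s)$. So Lemma \ref{LemPacking} gives
\begin{equation}\label{EqF}
\sum_{\vm,\vz}F(\vm,\vz)\le p_nN^{2K-2}.
\end{equation}
It therefore suffices to prove $\Pr(\vz|\vm)\le2^{-nE}F(\vm,\vz)$ whenever $\vz$ is decoded as some $\vm^*\ne\vm$. We may assume $\Pr(\vz|\vm)>0$.

Let $\Theta_s$ be the joint type of $(\vc(m_{s-1},2),\vc(m_s,1),\vz_s)$, and let $\Delta=\sum_s\DD(\Theta_s\|Q)$. Both input marginals of $\Theta_s$ are $P$, so expanding the divergences gives
\begin{equation}\label{EqLik}
\Pr(\vz|\vm)=2^{-k\Delta}\,G(\vm,\vm,\vz).
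\end{equation}

Take a maximal run $t,\dots,t+L-1$ of places where $\vm^*$ and $\vm$ differ. It avoids the zeros, so $L\le K-1$. Exchange the entries of $\vm$ and $\vm^*$ on this run, turning $\vm$ into $\hm$ and $\vm^*$ into $\tilde{\vm}$. This exchanges the contents of the subblocks $t,\dots,t+L$ and changes no others. Hence $h(\hm)+h(\tilde{\vm})=h(\vm)+h(\vm^*)$. Since $\vm^*$ minimizes $h$, we get $h(\hm)\le h(\vm)$.

Let $C_s=A_s(\vm)\cap A_s(\hm)$ and $j_s=|A_s|-|A_s(\vm)|$. Submodularity of entropy gives
\[
h_s(A_s)\le h_s(A_s(\vm))+h_s(A_s(\hm))-h_s(C_s).
\]
Using this and then $h(\hm)\le h(\vm)$, we obtain
\begin{align*}
\frac1k\log\frac{G(\vm,\hm,\vz)}{G(\vm,\vm,\vz)}&\ge\sum_s\big[j_s\HH(P)+h_s(C_s)\big]-h(\hm)\\
&\ge\Lambda,
\end{align*}
where
\[
\Lambda=\sum_s\big[j_s\HH(P)+h_s(C_s)-h_s(A_s(\vm))\big].
\]
Now $F(\vm,\vz)$ is at least the larger of its two terms indexed by $\vm$ and $\hm$. With \eqref{EqLik} this yields
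\begin{equation}\label{EqPointwise}
\Pr(\vz|\vm)\le2^{-k\Delta-|k\Lambda-d(\vm,\hm)\log N|^+}F(\vm,\vz).
\end{equation}

Here $d(\vm,\hm)\log N=nLR$. Only the subblocks $t,\dots,t+L$ contribute to $\Lambda$, and
\begin{align*}
\Lambda={}&\I_{\Theta_t}(Y\wedge XZ)+\I_{\Theta_{t+L}}(X\wedge YZ)\\
&+\sum_{t<s<t+L}\I_{\Theta_s}(X\wedge Y\wedge Z).
\end{align*}
When the input marginals are $P$, each of these three kinds of information is a constant minus a conditional entropy. It is therefore convex in the distribution, and so is the divergence. Take $V_1=\Theta_{t+L}$, $V_2=\Theta_t$, and let $V_{12}$ be the average of the $\Theta_s$ with $t<s<t+L$. Convexity gives
\[
k\Delta+|k\Lambda-nLR|^+\ge nE,
\]
which proves the error bound.

If $\oplus$ is commutative, then $Q$ is symmetric in $x$ and $y$. In \eqref{EqE}, interchange $X$ and $Y$ in $V_2$ and average the result with $V_1$. Convexity and $\I(X\wedge YZ)\ge\I(X\wedge Z|Y)$ then give $E\ge E_r$.
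\end{IEEEproof}

\begin{Rem}
The expression minimized in \eqref{EqE} is jointly lower semicontinuous in $P$, $R$ and the three distributions, and the constraints define a compact set. So $E$ is lower semicontinuous in $(P,R)$. Consequently the exponent is achieved in the limit for every input distribution and rate, not only for types and integer $2^{nR}$.
\end{Rem}

\begin{Rem}
In \eqref{EqEncoder} the arguments are ordered by time. If they are ordered by sender instead, a non-commutative operation gives a code of period 2. The same proof applies with $\Theta_s$ written in the order of the senders. The only change in \eqref{EqE} is that, for odd $L$, both end terms refer to the same sender.
\end{Rem}

\subsection{Extending the method to longer memory}

It is conjectured in \cite{Farkas} that time invariance costs nothing in Forney's exponent. Lemma \ref{LemShearer} proves this for fixed memory and frame length, as the blocklength grows. No binary operation is needed. For a DMC $W$ from $\iX$ to $\iZ$, Gallager's function is
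\[
E_0(\rho,P)=-\log\sum_z\Big(\sum_xP(x)W(z|x)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\]

\begin{Thm}\label{ThmTwo}
Let $K>a\ge1$, let $P$ be a type of words in $\iX^k$, and let $N=2^{k\bar R}$. There are a time-invariant trellis code as in Definition \ref{DefTrellis} and a decoder, neither depending on the channel, such that
\[
P_e\le p_k\,2^{-kaE_0(\rho,P)}
\]
for every DMC $W$ and every $\rho\in[0,1]$ with $\rho\bar R\le E_0(\rho,P)$.
\end{Thm}

\begin{IEEEproof}
The names are now the elements of $(\{0\}\cup[N])^{a+1}$, each with an independent uniform word from $\iT_P$. Put
\[
A_s(\vm)=\{(m_{s-a},\dots,m_s)\},\quad B(U)=(U\cup\{0\})^{a+1}.
\]
Define $A_s$, $J$, $f$, $\Phi$, $\mu$ and $U_r$ as before, with $s,t,r\in[K]$. Then \eqref{EqPhi} holds for some code, with $q=(4K+1)^{a+1}$. If a name lies in $r$ of the sets $A_s$, each of its nonzero entries occurs at $r$ different places, so the name lies in $B(U_1),\dots,B(U_r)$. Hence Lemma \ref{LemShearer} applies. Since $\sum_r|U_r|=K-a+d(\vm,\hm)$, the same summation gives \eqref{EqPacking} with right side $p_kN^{K-a}$.

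Define the decoder, $G$ and $F$ as in Theorem \ref{ThmOne}. Then \eqref{EqF} holds with right side $p_kN^{K-a}$. Also \eqref{EqLik} holds, where $\Theta_s$ is now the joint type of the input and output at time $s$, and $Q(x,z)=P(x)W(z|x)$.

Suppose that the output is $\vm^*\ne\vm$. Take a maximal interval $M$ of times with $A_s(\vm^*)\ne A_s(\vm)$. By maximality, or by the zeros at the ends of the frame, the two sequences agree at the $a$ places before $M$ and at the $a$ places ending with the last element of $M$. They differ at the first place of $M$, so $|M|>a$. Exchanging their entries on $M$ exchanges the names used at the times in $M$ and changes no others. As before, this turns $\vm$ into a sequence $\hm$ with $h(\hm)\le h(\vm)$. Thus \eqref{EqPointwise} holds, with
\[
\Lambda=\sum_{s\in M}\I_{\Theta_s}(X\wedge Z),\qquad d(\vm,\hm)\le|M|-a.
\]

For a distribution $V$ with input marginal $P$ and output marginal $V^Z$, the log-sum inequality followed by H\"older's inequality gives the standard bound
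\begin{align*}
&\DD(V\|Q)+\rho\I_V(X\wedge Z)\\
&\quad\ge-(1+\rho)\log\sum_{x,z}P(x)W(z|x)^{\frac1{1+\rho}}V^Z(z)^{\frac\rho{1+\rho}}\\
&\quad\ge E_0(\rho,P).
\end{align*}
Since $|x|^+\ge\rho x$ for all real $x$, it follows that
\begin{align*}
\Delta+|\Lambda-d(\vm,\hm)\bar R|^+&\ge|M|E_0(\rho,P)-(|M|-a)\rho\bar R\\
&\ge aE_0(\rho,P).
\end{align*}
Summing \eqref{EqPointwise} over the wrongly decoded pairs $(\vm,\vz)$ and dividing by $N^{K-a}$ completes the proof.
\end{IEEEproof}

\section{Outlook}

The packing lemma of \cite{Farkas} holds for every codebook satisfying the single condition \eqref{EqPhi}. This condition involves neither the error pattern nor the order of the messages. The lemma of \cite{CFK} for two codebooks also covers all delays simultaneously, which has not been attempted here.

The degrees of our polynomial factors grow rapidly with the frame length and the memory. Theorem \ref{ThmTwo} therefore says nothing about fixed blocklength and growing memory, and its codes need not be linear. It would be interesting to know whether a version of \eqref{EqProduct} with smaller losses can reach that regime.

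\begin{thebibliography}{9}

\bibitem{Forney}
G.~D. Forney, Jr., ``Convolutional codes II. Maximum-likelihood decoding,'' \emph{Information and Control}, vol.~25, pp.~222--266, 1974.

\bibitem{Merhav}
N.~Merhav, ``Error exponents of typical random trellis codes,'' arXiv:1903.01120, 2019.

\bibitem{SF}
N.~Shulman and M.~Feder, ``Improved error exponent for time-invariant and periodically time-variant convolutional codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, pp.~97--103, 2000.

\bibitem{CFK}
I.~Csisz\'ar, L.~Farkas, and T.~K\'oi, ``Error exponents for asynchronous multiple access channels. Controlled asynchronism may outperform synchronism,'' arXiv:1907.05139, 2019.

\bibitem{Farkas}
L.~Farkas, ``Trellis code error exponent from results for asynchronous multiple access channels,'' arXiv:2012.09705, 2020.

\bibitem{CK}
I.~Csisz\'ar and J.~K\"orner, \emph{Information Theory: Coding Theorems for Discrete Memoryless Systems}, 2nd~ed. Cambridge University Press, 2011.

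\bibitem{CGFS}
F.~R.~K. Chung, R.~L. Graham, P.~Frankl, and J.~B. Shearer, ``Some intersection theorems for ordered sets and graphs,'' \emph{J. Combin. Theory Ser. A}, vol.~43, pp.~23--37, 1986.

\bibitem{MT}
M.~Madiman and P.~Tetali, ``Information inequalities for joint distributions, with interpretations and applications,'' arXiv:0901.0044, 2009.

\bibitem{Edmonds}
J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970, pp.~69--87.

\end{thebibliography}

\end{document}
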